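\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\un}{\underline{n}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Optimal empirical likelihood for multiway data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper identifies an optimal test of moment conditions for observations
indexed by several sets of entities. The test is an empirical likelihood that
weights each cell by the product of a row weight and a column weight, and it is
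computed by a convex program. For bounded moment functions, it has level
$\alpha$ in finite samples under every dissociated separately exchangeable
array. For any $\eps>0$ and all small $\alpha$, its type II error at any
alternative is at most $2\beta^{1-\eps}$, where $\beta$ is the type II error of
the best test of level $\alpha^{1+\eps}$ against that alternative, up to a
remainder smaller than every power of $\alpha$. The constants depend neither on
the sample sizes nor on the alternative, so no condition on degeneracy or
balance is needed. In particular, the generalized Neyman--Pearson optimality of
empirical likelihood extends from independent to multiway data, with an explicit
error exponent. The results cover any number of indices and estimating equations
with unknown parameters.
\end{abstract}

\maketitle
\allowdisplaybreaks

\section{Introduction}

Data on firms and years, on workers and employers, or on the two sides of a
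bipartite network are dependent along each of their indices. Inference for such
data usually rests on a multiway cluster robust variance estimator (Cameron,
Gelbach and Miller, 2011), on a bootstrap (Owen, 2007; Davezies,
D'Haultfoeuille and Guyonvarch, 2021; Menzel, 2021), or on the multiway
empirical likelihood (MEL) of Chiang, Matsushita and Otsu (2021). These methods
are justified by limit distributions. Much recent work concerns the degenerate
case, where row and column effects are weak and the limit need not be Gaussian
(Davezies, D'Haultfoeuille and Guyonvarch, 2025; Hounyo, Lin, Song and Wang,
2026; Le Minh, 2026). That work is mainly about size. It leaves open how
powerful a valid test can be.

For independent data, the strongest argument for empirical likelihood is an
answer to this question. Among tests whose type I error decays at a given
exponential rate, empirical likelihood has the best type II error exponent
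against all alternatives at once, under suitable regularity conditions
(Hoeffding, 1965; Kitamura, 2001; Kitamura, Santos and Shaikh, 2012). The MEL
applies empirical likelihood to jackknife pseudo values. This is a
linearization, and it does not inherit the optimality (Section
\ref{sub:jack}). Nor is it clear what should replace it: the law of an array is
governed by unobserved row and column shocks, and even the convergence rate of
the sample mean depends on that law.

This paper shows that an optimal multiway empirical likelihood exists. It gives
each row and each column a weight, gives each cell the product of the two, and
reserves the leftover mass for entities outside the sample. We call it the
\emph{product empirical likelihood} (PEL). For a bounded moment function, we
prove the following.
\begin{enumerate}
\item[(i)] The PEL statistic obeys an explicit tail bound under the null
hypothesis. The bound is free of the sample sizes and of the law of the array
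(Theorem \ref{thm:size}). In the non-degenerate case the statistic has the usual
chi-square limit (Theorem \ref{thm:wilks}).
\item[(ii)] On the logarithmic scale, the PEL test matches the best valid test
against each alternative, even a test designed for that alternative (Theorem
\ref{thm:opt}). This is our main result. It is non-asymptotic and uniform over
alternatives, so it covers moderate and large deviations and every transition
between non-degenerate and degenerate laws.
\item[(iii)] The optimal trade-off between the two errors is given by a
variational formula (Theorem \ref{thm:J} and Corollary \ref{cor:LD}).
\end{enumerate}
To our knowledge, these are the first results of Hoeffding type for testing
moment conditions under multiway dependence.

The paper builds on several literatures. Product weights appear in the
pigeonhole bootstrap (Owen, 2007) and in empirical likelihood for
$U$-statistics (Wood, Do and Broom, 1996). The nonlinear constraint they create
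motivated the jackknife approach of Jing, Yuan and Zhou (2009). We observe that,
once leftover mass is allowed, the problem is convex in the log weights. With
one index, the PEL is the minimum divergence statistic of Honda and Takemura
(2010). Finite-sample theory for independent data is developed by Agrawal,
Juneja and Koolen (2021) and Zhu and Duchi (2026), among others. Guo, Toulis and
Wang (2026) give finite-sample permutation tests for multiway regressions, which
rely on an invariance of the errors and not on a moment condition. Large
deviation principles for a given law are known for $U$-statistics (Eichelsbacher
and L\"owe, 1995) and sampled graphons (Greb\'ik and Pikhurko, 2023). They do not
give bounds that are uniform over laws and significance levels.

For independent data and a known parameter, a bound like (ii) follows quickly
from an inequality of Csisz\'ar (1984), because the acceptance region is convex
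in the empirical measure. That argument is not available for arrays. We replace
it by the pinning method of Montanari (2008) and Raghavendra and Tan (2012); see
Jain, Koehler and Risteski (2019) for its use in mean-field bounds. Two further
ingredients make pinning accurate enough: the convexity in the log weights, and
a stability property of the PEL under deletion of entities.

Section \ref{sec:bench} treats two-way arrays. Section \ref{sec:gen} covers more
indices and estimating equations, and Section \ref{sec:ex} works out two
examples. The proofs are collected in the Appendix.

\section{Benchmark case: Two-way product empirical likelihood}\label{sec:bench}

\subsection{Finite-sample and first-order theory}

We observe an array with values in a standard Borel space $\mathcal X$,
generated by
\begin{equation}\label{eq:AH}
X_{ij}=\tau(U_{1i},U_{2j},V_{ij}),\qquad i\le N_1,\ j\le N_2,
\end{equation}
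where the shocks $U_{1i},U_{2j},V_{ij}$ are unobserved i.i.d.\ uniform variables
on $[0,1]$. This is the Aldous--Hoover form of a dissociated separately
exchangeable array. The measurable map $\tau$ is arbitrary and may depend on the
sample sizes. We write $K=2$ for the number of indices, $n=\sum_kN_k$ and
$\un=\min_kN_k$.

Let $\mathcal P$ be the set of all laws of the form \eqref{eq:AH}, and let
$\mathcal P_0\subset\mathcal P$ consist of those that satisfy
\[
H_0:\ E[g(X_{11})]=0 .
\]
A test $\phi$ is a function of the array with values in $[0,1]$. Its size is
$\sup_{P\in\mathcal P_0}E_P[\phi]$, and its type II error at $Q\in\mathcal P$ is
$E_Q[1-\phi]$.

\begin{asm}\label{asm}
The function $g:\mathcal X\to\mathbb R^d$ is known and measurable. Its range is
compact, and the convex hull $G$ of the range has $0$ in its interior.
\end{asm}

\begin{rem}
Some restriction on the tails of $g$ is unavoidable for tests of exact level
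(Bahadur and Savage, 1956). The assumption covers means of bounded variables,
quantile restrictions, and regression scores with bounded data.
\end{rem}

Define
\[
\mathcal L=\{\lambda\in\mathbb R^d:1+\lambda'y\ge0\text{ for all }y\in G\},
\qquad
\mathcal F=\{1+\lambda'g:\lambda\in\mathcal L\}.
\]
The set $\mathcal L$ is compact and convex, with $0$ in its interior. Hence all
$f\in\mathcal F$ satisfy $0\le f\le F$ for a constant $F\in(1,\infty)$. By the
bipolar theorem, a finite measure $\omega$ on $\mathcal X$ with total mass
$|\omega|$ satisfies
\begin{equation}\label{eq:complete}
\sup_{f\in\mathcal F}\int f\,d\omega\le1
\quad\Longleftrightarrow\quad
|\omega|\le1\ \text{ and }\ -\!\int g\,d\omega\in(1-|\omega|)G .
\end{equation}
The right side says that $\omega$ can be completed to a probability measure
under which $g$ has mean zero.

Let $w=(w_{ki})$ be positive weights, with averages
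$\bar w_k=N_k^{-1}\sum_iw_{ki}$. We call $w$ \emph{feasible} if
\begin{equation}\label{eq:feas}
\bar w_k\le1\ \text{ for all }k,\qquad
\frac1{N_1N_2}\sum_{i,j}w_{1i}w_{2j}f(X_{ij})\le1\ \text{ for all }f\in\mathcal F .
\end{equation}
Here row $i$ has probability $w_{1i}/N_1$, and the mass $1-\bar w_1$ goes to rows
outside the sample, whose cells are unrestricted. Columns are treated in the
same way. The PEL statistic is
\begin{equation}\label{eq:PEL}
\Lambda=\min_{w\text{ feasible}}\mathcal C(w),\qquad
\mathcal C(w)=-\sum_k\sum_{i=1}^{N_k}\log w_{ki},
\end{equation}
and we call $\mathcal C(w)$ the \emph{cost} of $w$. Since every
$f\in\mathcal F$ is nonnegative, \eqref{eq:PEL} is a convex program in the $n$
variables $\log w_{ki}$. For the mean $\theta\in(0,1)$ of a variable with values
in $[0,1]$, only $f(x)=x/\theta$ and $f(x)=(1-x)/(1-\theta)$ need to be checked.

\begin{thm}\label{thm:size}
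Under Assumption \ref{asm}, for all sample sizes, all $P\in\mathcal P_0$ and all
$\eps\in(0,1)$,
\[
E_P\big[e^{(1-\eps)\Lambda}\big]\le(6/\eps)^{Kd}.
\]
In particular, for every $x>Kd$,
\begin{equation}\label{eq:tail}
P(\Lambda\ge x)\le\Big(\frac{6ex}{Kd}\Big)^{Kd}e^{-x}.
\end{equation}
\end{thm}

For $\alpha\in(0,1)$, let $x_\alpha>Kd$ be the value of $x$ at which the right
side of \eqref{eq:tail} equals $\alpha$. The \emph{PEL test} rejects when
$\Lambda\ge x_\alpha$. It has size at most $\alpha$, whether or not the array is
degenerate, sparse or unbalanced. Note that $x_\alpha\ge\log(1/\alpha)$ and that
$x_\alpha/\log(1/\alpha)\to1$ as $\alpha\to0$.

\begin{thm}\label{thm:wilks}
Under Assumption \ref{asm}, suppose that $\tau$ is fixed, $H_0$ holds,
$N_k/n\to\pi_k>0$, and
$\Sigma=\sum_k\pi_k^{-1}Var(E[g(X_{11})|U_{k1}])$ is nonsingular. Then
$2\Lambda\overset{d}{\to}\chi^2_d$.
\end{thm}

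Thus the PEL and the MEL have the same null limit in the non-degenerate case.
The finite-sample critical value is conservative at conventional levels. For
$K=2$ and $d=1$, we have $x_{0.05}\approx12.2$, against $1.92$ from Theorem
\ref{thm:wilks}.

\subsection{Optimality}

Let $\beta^*(Q,\alpha)$ be the infimum of the type II error at $Q$ over all
tests of size at most $\alpha$. These tests may be randomized, may be tailored
to $Q$, and need not satisfy any regularity condition.

\begin{thm}\label{thm:opt}
Under Assumption \ref{asm}, for every $\eps\in(0,1)$ there are constants
$c,\alpha_0>0$, depending only on $(\eps,K,d,F)$, such that for all sample
sizes, all $\alpha\le\alpha_0$ and all $Q\in\mathcal P$,
\[
Q(\Lambda<x_\alpha)\le
2\max\Big\{\beta^*(Q,\alpha^{1+\eps})^{1-\eps},\ e^{-c\log^2(1/\alpha)}\Big\}.
\]
\end{thm}

So one test, which uses no knowledge of the alternative or of its degeneracy,
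attains the power envelope up to a factor $1\pm\eps$ in the logarithms of the
two errors. The exception is when both type II errors are below
$e^{-c\log^2(1/\alpha)}$, which is smaller than every power of $\alpha$. By test
inversion, the same comparison holds for the probability that a confidence set
covers a false value.

Theorem \ref{thm:opt} follows from a description of the envelope. Fix a map
$\tau$ that generates $Q$, and put
$\kappa_f(u_1,u_2)=\int_0^1f(\tau(u_1,u_2,v))\,dv$. Let $\mu=(\mu_k)_{k\le K}$
be probability measures on $[0,1]$. We call positive functions $w=(w_k)$
\emph{feasible for $\mu$} if
\begin{equation}\label{eq:popfeas}
\int w_k\,d\mu_k\le1\ \text{ for all }k,\qquad
\int\kappa_f(u)\prod_kw_k(u_k)\,\mu_k(du_k)\le1\ \text{ for all }f\in\mathcal F .
\end{equation}
Their cost is $\mathcal C(w)=-\sum_kN_k\int\log w_k\,d\mu_k$. Let
$\Lambda_Q(\mu)$ be the infimum of the cost over feasible $w$. This is the
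population PEL when the row and column shocks have laws $\mu_k$. With $\KL$
denoting relative entropy, $\Leb$ the uniform law and $\inf\emptyset=\infty$,
set
\[
J_Q(x)=\inf\Big\{\sum_kN_k\KL(\mu_k\|\Leb):\ \Lambda_Q(\mu)\le x\Big\}.
\]

\begin{thm}\label{thm:J}
Under Assumption \ref{asm}, for every $\eps\in(0,1)$ there are constants
$c,x_0>0$, depending only on $(\eps,K,d,F)$, such that the following hold for
all sample sizes, all $x\ge x_0$ and all $Q\in\mathcal P$.
\begin{enumerate}
\item[(i)] The type II error $\beta$ at $Q$ of any test of size at most
$e^{-(1+\eps)x}$ satisfies $\beta^{1-\eps}\ge\frac12e^{-J_Q(x)}$. If
$\Lambda_Q(\Leb,\dots,\Leb)\le x$, then also $\beta\ge1-\eps$.
\item[(ii)] $Q(\Lambda<x)\le\max\{e^{-(1-\eps)J_Q((1+\eps)x)},\ e^{-cx^2}\}$.
\end{enumerate}
\end{thm}

Taking $x$ proportional to $n$ gives the multiway form of the theorems of
Hoeffding (1965) and Kitamura (2001). Let $j_Q$ be defined like $J_Q$, with
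$\pi_k$ in place of $N_k$ throughout. It is nonincreasing, so it has at most
countably many discontinuities as a map into $[0,\infty]$.

\begin{cor}\label{cor:LD}
Under Assumption \ref{asm}, let $\tau$ be fixed, let $N_k/n\to\pi_k>0$, and let
$\eta>0$ be a continuity point of $j_Q$. The test that rejects when
$\Lambda\ge n\eta$ has size at most $e^{-n\eta+o(n)}$, and
\[
-n^{-1}\log Q(\Lambda<n\eta)\to j_Q(\eta).
\]
The type II errors $\beta_n$ of any tests of size at most $e^{-n\eta+o(n)}$
satisfy $\limsup_n(-n^{-1}\log\beta_n)\le j_Q(\eta)$.
\end{cor}

\begin{rem}
These results concern small significance levels. They do not say that the PEL
test is most powerful at a fixed level such as $5\%$. We do not know whether the
term $e^{-cx^2}$ can be removed. Also, $c$ and $x_0$ depend on $F$. For the link
probability of a network with bounded average degree, $F$ grows with $n$, so
Theorem \ref{thm:size} applies but we make no claim of optimality.
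\end{rem}

\section{Generalizations}\label{sec:gen}

\subsection{Multiway arrays}\label{sub:K}

For $K\ge2$ and $\bi=(i_1,\dots,i_K)$ with $i_k\le N_k$, let
\[
X_\bi=\tau\big((U_{e,\bi_e})_{\emptyset\ne e\subset\{1,\dots,K\}}\big),
\qquad \bi_e=(i_k)_{k\in e},
\]
with i.i.d.\ uniform shocks. We call $U_{ki}=U_{\{k\},i}$ the \emph{main shocks}
and the others the \emph{interaction shocks}. Put $w_\bi=\prod_kw_{ki_k}$. In
\eqref{eq:feas}, use the average of $w_\bi f(X_\bi)$ over all cells. Define
$\kappa_f$ by integrating out all interaction shocks, and replace $X_{11}$ by
$X_{(1,\dots,1)}$. The other definitions are unchanged.

\begin{thm}\label{thm:K}
Theorems \ref{thm:size}--\ref{thm:J} and Corollary \ref{cor:LD} hold for every
$K\ge2$.
\end{thm}

In particular, one weight per entity suffices for optimality, although the model
has $2^K-1$ kinds of shocks. No correction for pairs or triples of entities is
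needed.

\subsection{Generalized estimating equations}

Now consider the hypothesis that $E[g(X_\bi,\theta)]=0$ for some
$\theta\in\Theta$. This includes overidentifying restrictions, as well as
restrictions on the parameter of a generalized estimating equation with
dependence across clusters. Let $\Lambda(\theta)$ be the PEL statistic for
$g(\cdot,\theta)$, and let $\Lambda^*=\inf_\theta\Lambda(\theta)$. Let
$\mathcal N(\delta)$ be the $\delta$-covering number of $\Theta$ in the
pseudometric $\sup_x\|g(x,\theta)-g(x,\tilde\theta)\|$. In this subsection, size
and $\beta^*$ refer to the composite hypothesis.

\begin{thm}\label{thm:GEE}
Suppose that each $g(\cdot,\theta)$ satisfies Assumption \ref{asm}, with a convex
hull that contains the ball of radius $r_0$ and lies in the ball of radius $r_1$
about the origin. Suppose that $\mathcal N(\delta)<\infty$ for all $\delta>0$.
Then the test that rejects when $\Lambda^*\ge x_\alpha$ has size at most
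$\alpha$. For every $\eps\in(0,1)$ there are $c,\alpha_0>0$, depending only on
$(\eps,K,d,r_0,r_1)$, such that for all sample sizes, all $\alpha\le\alpha_0$
and all $Q\in\mathcal P$,
\[
Q(\Lambda^*<x_\alpha)\le2\,\mathcal N\Big(\frac{c\log(1/\alpha)}{\un}\Big)
\max\Big\{\beta^*(Q,\alpha^{1+\eps})^{1-\eps},\ e^{-c\log^2(1/\alpha)}\Big\}.
\]
\end{thm}

In the large deviation regime, where $\log(1/\alpha)$ is proportional to $\un$,
the covering number is bounded. No identification or differentiability condition
is used.

\section{Examples}\label{sec:ex}

\subsection{Degenerate alternatives}

Let $X_\bi\in[0,1]$ and $g(x)=x-\theta$. Suppose that under $Q$ the conditional
mean of $X_\bi$ given the main shocks is a constant $m$, as it is for i.i.d.\
cells. Then each $\kappa_f$ is constant, and Jensen's inequality gives, for
every $\mu$,
\[
\Lambda_Q(\mu)=\Lambda_0:=\un\log\max\Big\{\frac m\theta,\frac{1-m}{1-\theta}\Big\}.
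\]
Hence $J_Q(x)$ is $0$ for $x\ge\Lambda_0$ and $\infty$ otherwise, and Theorem
\ref{thm:J} gives a sharp detection boundary. If $\Lambda_0\le x$, no test of
size $e^{-(1+\eps)x}$ has power above $\eps$. If $\Lambda_0>(1+\eps)x$, the PEL
with threshold $x$ has type II error at most $e^{-cx^2}$. The PEL therefore
detects differences $|m-\theta|$ of order $\log(1/\alpha)/\un$, with the optimal
constant. The classical bound obtained by averaging over diagonals (Hoeffding,
1963) needs the square root of this quantity.

\subsection{Jackknife pseudo values}\label{sub:jack}

Let $N_1=N_2=N$ be even and $X_{ij}=a_ib_j$, where the $a_i$ and $b_j$ are
independent signs with mean $m\ne0$. The true mean is $\theta=m^2$. The event
$\sum_ia_i=\sum_jb_j=0$ has probability
\[
\binom N{N/2}^2 4^{-N}(1-m^2)^N\ge\frac{(1-m^2)^N}{2N}.
\]
On this event all row and column means vanish. Every pseudo value of Chiang,
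Matsushita and Otsu (2021) then equals $-\theta$, so their MEL statistic is
infinite. Their corrected variance is negative, so the modified statistic is
undefined.

Consequently, no critical value gives the MEL a type I error exponent above
$-\log(1-m^2)$ at this law. With $m=1/N$, its null rejection probability is at
least $1/(4N)$ for every critical value. The cause is not a rare outlier, since
the cells are nearly symmetric signs. It is the interaction of rows and columns,
which the pseudo values miss and the product weights retain.

\appendix
\section{Mathematical appendix}

All proofs are written for general $K$, which proves Theorem \ref{thm:K}. We
write $\avg$ for an arithmetic mean and $\rho(z)=z-1-\log z\ge0$. Feasibility is
preserved when weights are lowered. So $\Lambda$ is an infimum over rational
weights, and nearly optimal weights can be chosen measurably. The minimum in
\eqref{eq:PEL} is attained because the feasible weights of bounded cost form a
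compact set.

\subsection{Proof of Theorem \ref{thm:size}}

We need a one-way bound that is free of the sample size. The shrinking map in its
proof comes from the analysis of universal portfolios by Blum and Kalai (1999).

\begin{lem}\label{lem:one}
Let $\mathcal M\subset\mathbb R^m$ be compact and convex, with nonempty interior
and $0\in\mathcal M$. Let $Y_1,\dots,Y_N\in\mathbb R^m$ satisfy
$1+\lambda'Y_i\ge0$ for all $\lambda\in\mathcal M$. Put
$\ell(\lambda)=\sum_i\log(1+\lambda'Y_i)$, let $\hat\lambda$ maximize $\ell$ on
$\mathcal M$, and put $\ell^*=\ell(\hat\lambda)\ge0$.
\begin{enumerate}
\item[(i)] The weights $u_i=1/(1+\hat\lambda'Y_i)$ satisfy
$-\sum_i\log u_i=\ell^*$, and $\avg_iu_i(1+\lambda'Y_i)\le1$ for all
$\lambda\in\mathcal M$.
\item[(ii)] If the $Y_i$ are i.i.d.\ and bounded with mean zero, then
$E[e^{(1-\eps)\ell^*}]\le(6/\eps)^m$ for all $\eps\in(0,1)$. In particular,
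$E[\ell^*]\le5m$.
\end{enumerate}
\end{lem}

\subsubsection*{Proof of Lemma \ref{lem:one}}
Part (i) is the first-order condition
$(\lambda-\hat\lambda)'\nabla\ell(\hat\lambda)\le0$.

For (ii), let $\delta=\eps/3$, $p=1/(1+\delta)$, $z=(1+\lambda'Y_1)^{1/2}$ and
$h(\lambda)=N(1-E[z])$. We have $E[e^{\ell(\lambda)}]=1$ and
$E[e^{\ell(\lambda)/2}]\le e^{-h(\lambda)}$. Since $1-p=p\delta$, H\"older's
inequality gives
\begin{equation}\label{pf:pos}
E[e^{p\ell(\lambda)}]\le e^{-2p\delta h(\lambda)}.
\end{equation}
Next, $E[(1-z)^2]=2h(\lambda)/N$, and
\[
\frac1{1+\lambda'Y_1/2}=\frac2{1+z^2}
=1+(1-z)+\frac{z(1-z)^2}{1+z^2}\le1+(1-z)+\frac{(1-z)^2}2 .
\]
Therefore
\begin{equation}\label{pf:neg}
E[e^{-\ell(\lambda/2)}]\le e^{2h(\lambda)}.
\end{equation}
Let $\Pi$ be the probability measure on $\mathcal M$ with Lebesgue density
$e^{-2p\delta h}/a$, where $a$ is the normalizing constant. Define
\[
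I=\frac1a\int_{\mathcal M}e^{p\ell(\lambda)}d\lambda,\qquad
\xi=-\int\{\ell(\lambda/2)+2h(\lambda)\}\,\Pi(d\lambda).
\]
By \eqref{pf:pos}, $E[I]\le1$. By \eqref{pf:neg} and Jensen's inequality,
$E[e^\xi]\le1$.

The map $\lambda\mapsto(1-\delta)\hat\lambda+\delta\lambda/2$ sends $\mathcal M$
into itself and has Jacobian $(\delta/2)^m$. Concavity of $\ell$ and Jensen's
inequality thus yield
\[
I\ge(\delta/2)^me^{p(1-\delta)\ell^*}
\int e^{p\delta\{\ell(\lambda/2)+2h(\lambda)\}}\Pi(d\lambda)
\ge(\delta/2)^me^{p(1-\delta)\ell^*-p\delta\xi}.
\]
Rearrange, raise both sides to the power $1/(1+p\delta)$, and apply H\"older's
inequality. This gives
\[
E\Big[\exp\Big\{\frac{1-\delta}{1+2\delta}\,\ell^*\Big\}\Big]\le(2/\delta)^m .
\]
The first claim follows because $(1-\delta)/(1+2\delta)\ge1-3\delta$. Taking
$\eps=1/2$ gives $E[\ell^*]\le2m\log12\le5m$. \qed

\subsubsection*{Proof of Theorem \ref{thm:size}}
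We construct feasible weights one index at a time. Let $\mathcal G_k$ be
generated by the shocks with $e\subset\{1,\dots,k\}$. The variable
$g^{(k)}_{i_1\dots i_k}=E[g(X_\bi)|\mathcal G_k]$ depends on $\bi$ only through
its first $k$ coordinates. We find, by induction on $k$, $\mathcal G_k$-measurable
weights $(w_{ki})_i$ with $\bar w_k\le1$ and
\begin{equation}\label{pf:ind}
\avg_{i_1,\dots,i_k}\ w_{1i_1}\cdots w_{ki_k}\,(1+\lambda'g^{(k)}_{i_1\dots i_k})\le1
\quad\text{for all }\lambda\in\mathcal L .
\end{equation}
For $k=0$, \eqref{pf:ind} holds by $H_0$. Given the weights up to $k-1$, put
\begin{align*}
a_\lambda(i)&=\avg_{i_1,\dots,i_{k-1}}w_{1i_1}\cdots w_{k-1,i_{k-1}}
\,(1+\lambda'g^{(k)}_{i_1\dots i_{k-1}i}),\\
Y_i&=\avg_{i_1,\dots,i_{k-1}}w_{1i_1}\cdots w_{k-1,i_{k-1}}
\,(g^{(k)}_{i_1\dots i_{k-1}i}-g^{(k-1)}_{i_1\dots i_{k-1}}).
\end{align*}
Conditionally on $\mathcal G_{k-1}$, the vectors $Y_1,\dots,Y_{N_k}$ are i.i.d.\
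and bounded with mean zero. By the induction hypothesis,
\[
1+\lambda'Y_i=a_\lambda(i)+1-E[a_\lambda(i)|\mathcal G_{k-1}]\ge a_\lambda(i)\ge0 .
\]
Apply Lemma \ref{lem:one} with $\mathcal M=\mathcal L$, denote the maximum by
$\ell_k^*$, and set $w_{ki}=u_i$. Part (i) gives \eqref{pf:ind}, and with
$\lambda=0$ it gives $\bar w_k\le1$.

For $k=K$, \eqref{pf:ind} says that $w$ is feasible. Hence
$\Lambda\le\sum_k\ell_k^*$. By part (ii),
$E[e^{(1-\eps)\ell_k^*}|\mathcal G_{k-1}]\le(6/\eps)^d$. Iterated conditioning
proves the first claim, and Markov's inequality with $\eps=Kd/x$ proves
\eqref{eq:tail}. \qed

\subsection{Proof of Theorem \ref{thm:wilks}}

Let
\[
\bar g=\avg_\bi g(X_\bi),\qquad
z_{ki}=\avg_{\bi:\,i_k=i}g(X_\bi)-\bar g,\qquad
\hat V=\sum_kN_k^{-2}\sum_iz_{ki}z_{ki}' .
\]
Let $L_{ki}$ be the conditional mean of $g(X_\bi)$ given $U_{ki}$, for a cell
with $i_k=i$. By the Hoeffding decomposition,
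$\bar g=\sum_k\avg_iL_{ki}+O_p(n^{-1})$ and $E\|z_{ki}-L_{ki}\|^2=O(n^{-1})$.
Hence $\sqrt n\,\bar g\overset d\to N(0,\Sigma)$ and
$n\hat V\overset p\to\Sigma$. Put $\hat\lambda=\hat V^{-1}\bar g=O_p(n^{1/2})$.
It suffices to show that $2\Lambda=\hat\lambda'\bar g+o_p(1)$.

If $\sum_{k,i}(w_{ki}-1)^2=O(1)$ and $\bar w_k=1+O(n^{-1})$, then
$\avg_i|w_{ki}-1|=O(n^{-1/2})$. Expanding the product $w_\bi$ then gives
\begin{equation}\label{pf:lin}
\avg_\bi w_\bi g(X_\bi)=\bar g+\sum_kN_k^{-1}\sum_i(w_{ki}-1)z_{ki}+O(n^{-1}).
\end{equation}

For the lower bound, let $w$ be optimal. By Theorem \ref{thm:size},
\[
\Lambda=\sum_{k,i}\rho(w_{ki})+\sum_kN_k(1-\bar w_k)=O_p(1).
\]
So \eqref{pf:lin} applies, and its left side is $O_p(n^{-1})$ by
\eqref{eq:complete}. The numbers $t_{ki}=\hat\lambda'z_{ki}/N_k$ are uniformly
$O_p(n^{-1/2})$, and they satisfy
$\sum_{k,i}t_{ki}(w_{ki}-1)=-\hat\lambda'\bar g+o_p(1)$ and
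$\sum_{k,i}t_{ki}^2=\hat\lambda'\bar g$. Summing the inequality
$\rho(w)\ge-t(w-1)+\log(1+t)-t$ gives $\Lambda\ge\hat\lambda'\bar g/2+o_p(1)$.

For the upper bound, take $w_{ki}=1-\lambda'z_{ki}/N_k$ with
$\|\lambda-\hat\lambda\|\le n^{1/4}$. Then $\bar w_k=1$, and \eqref{pf:lin}
equals $\bar g-\hat V\lambda+r(\lambda)$, where $r$ is continuous and uniformly
$O_p(n^{-1})$. With probability approaching one, these weights are positive and
$\lambda\mapsto\hat\lambda+\hat V^{-1}r(\lambda)$ maps the ball into itself. By
Brouwer's theorem the map has a fixed point. The corresponding weights are
feasible and have cost $\hat\lambda'\bar g/2+o_p(1)$. \qed

\subsection{Proof of Theorem \ref{thm:J}}

We use three lemmas. The first concerns problem \eqref{eq:popfeas}. It also
applies to the sample problem, which is the case where $\mu_k$ is uniform on
$\{1,\dots,N_k\}$ and $\kappa_f(\bi)=f(X_\bi)$.

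\begin{lem}[Trimming]\label{lem:trim}
For $s\in(0,1)$ there is $B=B(s,F)$ such that any feasible $w$ of finite cost can
be replaced by a feasible $v$ with
\[
B^{-1}\le v_k\le B,\qquad\mathcal C(v)\le(1+s)\mathcal C(w),\qquad
\sum_kN_k\int(\log v_k)^2d\mu_k\le2B\,\mathcal C(v).
\]
\end{lem}

\subsubsection*{Proof of Lemma \ref{lem:trim}}
Since $\int w_kd\mu_k\le1$, we have $\sum_kN_k\int\rho(w_k)d\mu_k\le\mathcal C(w)$.
Let $b=\max\{8,(2+F)/s\}$, and let $\tilde w_k$ be $w_k$ clipped to $[1/b,b]$.
For $z>b$ we have $\log(z/b)\le z/b\le2\rho(z)/b$. So clipping raises the cost by
at most $2\mathcal C(w)/b$.

Let $m_k=\int(1/b-w_k)_+d\mu_k\le1/b$. Since $\rho(z)\ge1$ for $z\le1/8$, we have
$\sum_kN_km_k\le\mathcal C(w)/b$. Moreover, $\int\tilde w_kd\mu_k\le1+m_k$, and
\[
\int\kappa_f\prod_k\tilde w_k\,d\mu_k
\le1+F\Big\{\prod_k(1+m_k)-1\Big\}\le\prod_k(1+Fm_k).
\]
Thus $v_k=\tilde w_k/(1+Fm_k)$ is feasible, has cost at most
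$\{1+(2+F)/b\}\mathcal C(w)$, and takes values in $[1/(2b),b]$. Set $B=2b$. The
last claim follows from $(\log z)^2\le2B\rho(z)$ for $z\ge1/B$. \qed

\begin{lem}[Deletion]\label{lem:del}
Fix the array. For each $k$, independently keep a uniformly random subset $S_k$
of $\{1,\dots,N_k\}$ of a given positive size. The PEL statistic $\Lambda_S$ of
the remaining array satisfies $E[(\Lambda_S-\Lambda)_+]\le K(5d+6)$.
\end{lem}

\subsubsection*{Proof of Lemma \ref{lem:del}}
It suffices to delete along one index $k$ and prove the bound $5d+6$. Let $w$ be
optimal, and put
\[
\gamma_i=\avg_{\bi:\,i_k=i}w_\bi g(X_\bi),\qquad
Y_i=\big(w_{ki}-\bar w_k,\ \gamma_i-\avg_j\gamma_j\big)\in\mathbb R^{d+1},\qquad
q=\prod_{l\ne k}\bar w_l .
\]
Let $\mathcal M$ be the convex hull of $0$, $(1,0)$ and
$\{q\}\times\mathcal L$. For $\nu\in\mathcal M$, let
$a_\nu(i)=\nu'(w_{ki},\gamma_i)$. Feasibility of $w$ gives $a_\nu(i)\ge0$ and
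$\avg_ia_\nu(i)\le1$ at the generating points of $\mathcal M$, and hence on all
of $\mathcal M$. Therefore $1+\nu'Y_i\ge a_\nu(i)\ge0$.

Apply Lemma \ref{lem:one}(i) to $(Y_i)_{i\in S_k}$, obtaining weights $u_i$ and a
maximum $\ell^*_S$. Then $\avg_{i\in S_k}u_ia_\nu(i)\le1$ for all
$\nu\in\mathcal M$. So replacing $w_{ki}$ by $u_iw_{ki}$ gives feasible weights
for the remaining array, and
\[
\Lambda_S\le\Lambda+\sum_{i\notin S_k}\log w_{ki}+\ell^*_S .
\]
The positive part of the sum is at most $\prod_{i\notin S_k}w_{ki}$. By
Maclaurin's inequality and $\bar w_k\le1$, this product has mean at most one.

To bound $E[\ell_S^*]$, we compare with sampling with replacement, as in
Hoeffding (1963, Theorem 4). Draw i.i.d.\ uniform indices until $|S_k|$ distinct
values have appeared, and take these values as $S_k$. Among the first $|S_k|$
draws, each element of $S_k$ appears once on average, conditionally on $S_k$.
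Evaluating the objective for those draws at the maximizer for $S_k$ shows that
$E[\ell_S^*]$ is at most the expected maximum for those draws. The corresponding
vectors are i.i.d.\ with mean zero, so Lemma \ref{lem:one}(ii) gives
$E[\ell_S^*]\le5(d+1)$. \qed

\medskip
For $\mu=(\mu_k)$, let $R_\mu$ be the law under which all shocks are independent,
each $U_{ki}$ has law $\mu_k$, and the interaction shocks are uniform. A
\emph{block} is a $2\times\dots\times2$ subarray.

\begin{lem}[Pinning]\label{lem:pin}
Let $s\le1/4$ and $\un\ge1/s$. Suppose that the joint law of the shocks is
invariant under permutations of each index, and has relative entropy $L<\infty$
with respect to the uniform law. Independently of the shocks, draw independent
$t_k$, uniform on $\{0,\dots,\lfloor sN_k\rfloor-1\}$. Call the entities
$i\le t_k$ pinned, and let $Z$ consist of $t=(t_k)$ and their main shocks.

Let $\mu_k^Z$ be the conditional law of $U_{kN_k}$ given $Z$. Let $\vartheta(Z)$
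be the total variation distance between the conditional law of the shocks of an
unpinned block and their law under $R_{\mu^Z}$. Then
\[
E\Big[\sum_kN_k\KL(\mu_k^Z\|\Leb)\Big]\le\frac L{1-s},\qquad
E[\vartheta(Z)]\le\frac{2K}{\un}\sqrt{\frac Ls}.
\]
\end{lem}

\subsubsection*{Proof of Lemma \ref{lem:pin}}
For disjoint collections $V$ and $V'$ of shocks, let $\D(V|V')$ be the expected
relative entropy of the conditional law of $V$ given $V'$ with respect to the
uniform law. It obeys the chain rule, increases when $V'$ is enlarged, and is at
most $L$. Consequently it is superadditive in $V$. The same two properties give
Shearer's inequality: if an independent random subcollection $V_{\mathcal B}$
contains each member of $V$ with probability at most $q$, then the mean of
$\D(V_{\mathcal B}|V')$ is at most $q\,\D(V|V')$.

Write $Z_t$ for the pinned shocks at a fixed $t$. Superadditivity and invariance
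give $\sum_k(N_k-t_k)\D(U_{kN_k}|Z_t)\le L$. This proves the first bound.

By invariance, we may take the block formed by the last two entities of each
index. Let $W_1,\dots,W_{2K}$ be its main shocks and $V$ its interaction shocks.
For fixed $t$, the expected relative entropy between the two laws in the
definition of $\vartheta$ is
\begin{equation}\label{pf:split}
\D(V|Z_t,W)+\sum_{b<a}\big\{\D(W_a|Z_t,W_{\le b})-\D(W_a|Z_t,W_{<b})\big\}.
\end{equation}
The first term only increases if we condition on all main shocks, and it is then
the same for every block. A uniformly random block contains a given interaction
shock with probability at most $4/\un^2$. By Shearer's inequality, the first term
is at most $4L/\un^2$.

Now fix $b<a$. Suppose that $W_a$ belongs to index $k$ and $W_b$ to index $l$,
and write $T_l=\lfloor sN_l\rfloor\ge sN_l/2$. Exchange the entity of $W_b$ with
entity $t_l+1$ of the same index. This shows that $\D(W_a|Z_t,W_{\le b})$ equals
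$\D(W_a|Z_{t'},W_{<b})$, where $t'$ is $t$ with $t_l$ increased by one. The sum
of the term in braces over $t_l=0,\dots,T_l-1$ therefore telescopes. It is at
most the value of $\D(W_a|Z_t,W_{<b})$ at $t_l=T_l$.

In this last quantity, at least $N_k-T_k-1\ge N_k/2$ entities of index $k$ are
not conditioned on, and they are exchangeable. By superadditivity, it is at most
$2L/N_k$. So each term in braces has mean at most $4L/(s\un^2)$ over $t$. There
are $2K^2-K$ such terms, and the mean of \eqref{pf:split} is at most
$8K^2L/(s\un^2)$. Pinsker's and Jensen's inequalities finish the proof. \qed

\subsubsection*{Proof of Theorem \ref{thm:J}(i)}
Let $s=\eps/4$, and take any $\mu$ with $\Lambda_Q(\mu)\le x$. For large $x_0$,
Lemma \ref{lem:trim} gives feasible functions $v_k$ with values in $[1/B,B]$ and
cost at most $(1+2s)x$. Under $R_\mu$, the variable
$T=-\sum_{k,i}\log v_k(U_{ki})$ has mean at most $(1+2s)x$ and variance at most
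$4Bx$.

We construct a null law $P$. Independently for each entity of index $k$, either
draw its main shock from the subprobability measure $v_k\mu_k$, or, with the
remaining probability, declare the entity new. Generate the cells that involve no
new entity by $\tau$. Their contribution $\omega$ to the law of a cell satisfies
$\int f\,d\omega\le1$ for all $f\in\mathcal F$. By \eqref{eq:complete}, there is
a finitely supported law $\nu$ on $\mathcal X$ with
$\int g\,d\omega+(1-|\omega|)\int g\,d\nu=0$. Fill the other cells with
independent draws from $\nu$. This construction can be written with uniform
shocks, so $P\in\mathcal P_0$.

Let $\phi$ have size at most $e^{-(1+\eps)x}$. Restricting to the event that no
entity is new gives $E_P[\phi]\ge E_{R_\mu}[\phi e^{-T}]$. By Chebyshev's
inequality, for large $x_0$,
\[
E_{R_\mu}[\phi]\le e^{(1+3s)x}E_P[\phi]+R_\mu\big(T>(1+3s)x\big)
\le e^{-sx}+\frac{4B}{s^2x}\le\eps .
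\]
When all $\mu_k=\Leb$, this is the second claim. In general, the data processing
inequality, applied to the decision of the test, gives
\[
\sum_kN_k\KL(\mu_k\|\Leb)\ge(1-\eps)\log(1/\beta)-\log2 .
\]
Taking the infimum over $\mu$ proves the first claim. \qed

\subsubsection*{Proof of Theorem \ref{thm:J}(ii)}
Let $s=\eps/8$. Below, $C$ denotes constants that depend only on $(\eps,K,d,F)$,
and not on $c$ or $x_0$.

Weights equal to $1/F$ on an index with $N_k=\un$, and equal to $1$ elsewhere,
are always feasible. So $J_Q((1+\eps)x)=0$ if $x\ge\un\log F$, and the claim is
then trivial. We may thus assume that $\un>x/\log F\ge1/s$.

Put $L=-\log Q(\Lambda<x)$. We may also assume that $L<cx^2$. It suffices to find
$\mu$ such that
\begin{equation}\label{pf:goal}
\sum_kN_k\KL(\mu_k\|\Leb)\le\frac{1+s}{1-s}L,\qquad\Lambda_Q(\mu)\le(1+\eps)x,
\end{equation}
because then $L\ge(1-\eps)J_Q((1+\eps)x)$. We do this in four steps.

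\medskip\noindent\textbf{Step 1.} We choose $\mu$. Condition the shocks on the
event $\{\Lambda<x\}$. The resulting law is permutation invariant and has
relative entropy $L$, so Lemma \ref{lem:pin} applies. Let $\Lambda_S$ be the PEL
statistic of the unpinned subarray, and let
$\gamma(Z)=E[(\Lambda_S-\Lambda)_+|Z]$. By invariance and Lemma \ref{lem:del},
$E[\gamma(Z)]\le K(5d+6)$.

By Markov's inequality, the first inequality in \eqref{pf:goal} fails for $\mu^Z$
with probability at most $1/(1+s)$. Each of $\vartheta(Z)$ and $\gamma(Z)$
exceeds $4/s$ times its mean with probability at most $s/4$. These three
probabilities sum to less than one. Hence there is a value $z$ such that
$\mu=\mu^z$ satisfies the first inequality in \eqref{pf:goal}, and
\begin{equation}\label{pf:z}
\vartheta:=\vartheta(z)\le C\sqrt c\,x/\un,\qquad E[\Lambda_S|Z=z]\le x+C .
\end{equation}
From now on all expectations are conditional on $Z=z$. The unpinned subarray has
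sizes $N_k'\ge(1-s)N_k$, and its law is permutation invariant.

\medskip\noindent\textbf{Step 2.} We average the sample weights on the
logarithmic scale. By Lemma \ref{lem:trim}, the unpinned subarray has random
feasible weights $v_{ki}\in[1/B,B]$ with $\mathcal C(v)\le(1+s)(\Lambda_S+1)$.
For large $x_0$, \eqref{pf:z} gives $E[\mathcal C(v)]\le(1+2s)x$.

Let $\bI$ be an independent, uniformly random cell of this subarray. Put
$W_k=U_{kI_k}$ and $y_k=\log v_{kI_k}$. Then $W_k$ has law $\mu_k$, and
$E[y_k^2]\le Cx/\un$ by the last bound in Lemma \ref{lem:trim}. Define nonrandom
functions $w_k$ with values in $[1/B,B]$ by
\[
\log w_k(W_k)=E[y_k|W_k].
\]
By Jensen's inequality, $\int w_kd\mu_k\le E[v_{kI_k}]\le1$. In particular, each
$-\int\log w_k\,d\mu_k=-E[y_k]$ is nonnegative. Hence
\begin{equation}\label{pf:cost}
-\sum_kN_k\int\log w_k\,d\mu_k\le\frac{E[\mathcal C(v)]}{1-s}\le(1+4s)x .
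\end{equation}

\medskip\noindent\textbf{Step 3.} We show that $w$ is nearly feasible for $\mu$.
Fix $f\in\mathcal F$, and put
\[
H_\bi=f(X_\bi)\prod_kw_k(U_{ki_k})\in[0,FB^K],\qquad\xi_k=y_k-E[y_k|W_k].
\]
Since $v$ is feasible, $H_\bI\ge0$ and $e^t\ge1+t$,
\begin{equation}\label{pf:tan}
1\ge E[v_\bI f(X_\bI)]=E\big[H_\bI e^{\sum_k\xi_k}\big]
\ge E[H_\bI]+\sum_kE[\xi_kH_\bI].
\end{equation}
By the definition of $\vartheta$,
\begin{equation}\label{pf:main}
E[H_\bI]\ge\int\kappa_f\prod_kw_k\,d\mu_k-C\vartheta .
\end{equation}

Fix $k$. Let $h(u)$ be the conditional mean of $H_\bi$ given $U_{ki_k}=u$ under
$R_\mu$. Let $\bar H$ be the average of $H_\bi$ over the unpinned cells with
$i_k=I_k$. The variable $\xi_k$ depends on $\bI$ only through $I_k$, and
$E[\xi_k|W_k]=0$. Therefore
\[
E[\xi_kH_\bI]=E\big[\xi_k\{\bar H-h(W_k)\}\big].
\]
Obtain $\bI'$ from $\bI$ by independently redrawing all coordinates except the
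$k$th. Then
\[
E\big[\{\bar H-h(W_k)\}^2\big]=E\big[\{H_\bI-h(W_k)\}\{H_{\bI'}-h(W_k)\}\big].
\]
Except with probability at most $2K/\un$, the two cells differ in every
coordinate other than $k$. In that case they lie in a common block and share only
the shock $W_k$. Under $R_\mu$, they are then conditionally independent given
$W_k$, and the product has mean zero. So the last display is at most
$C(\vartheta+1/\un)$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{pf:cross}
|E[\xi_kH_\bI]|\le C\sqrt{\frac x\un}\sqrt{\vartheta+\frac1\un}.
\end{equation}
Combining \eqref{pf:z} and \eqref{pf:tan}--\eqref{pf:cross}, we obtain, for all
$f\in\mathcal F$,
\[
\int\kappa_f\prod_kw_k\,d\mu_k\le1+\Delta,\qquad
\Delta=C\big(c^{1/2}+c^{1/4}+x^{-1/2}\big)\frac x\un .
\]

\medskip\noindent\textbf{Step 4.} We restore feasibility. Choose $c$ so small and
$x_0$ so large that $\un\Delta\le sx$. Divide $w_k$ by $1+\Delta$ for one index
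with $N_k=\un$. The resulting functions are feasible for $\mu$. By
\eqref{pf:cost}, their cost is at most $(1+5s)x\le(1+\eps)x$. This proves
\eqref{pf:goal}. \qed

\subsection{Proofs of Theorem \ref{thm:opt} and Corollary \ref{cor:LD}}

Apply Theorem \ref{thm:J} with $\eps'=\eps/4$. For small $\alpha$, we have
$x_\alpha\ge x_0$ and $(1+\eps')^2x_\alpha\le(1+\eps)\log(1/\alpha)$. Part (i) at
$(1+\eps')x_\alpha$ then gives
\[
e^{-J_Q((1+\eps')x_\alpha)}\le2\beta^*(Q,\alpha^{1+\eps})^{1-\eps'} .
\]
Insert this in part (ii) at $x_\alpha$. Since $(1-\eps')^2\ge1-\eps$ and
$x_\alpha\ge\log(1/\alpha)$, Theorem \ref{thm:opt} follows.

For the corollary, the size claim follows from \eqref{eq:tail}. The cost and the
entropy in the definition of $J_Q$ are sums of nonnegative terms with
coefficients $N_k$. So for each $\eps$, all large $n$ and all $x>0$,
\[
(1-\eps)n\,j_Q\Big(\frac x{(1-\eps)n}\Big)\le J_Q(x)
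\le(1+\eps)n\,j_Q\Big(\frac x{(1+\eps)n}\Big).
\]
Use Theorem \ref{thm:J}(ii) at $x=n\eta$ and let $\eps\to0$. This shows that the
type II exponent of the PEL is at least $j_Q(\eta)$. Next use Theorem
\ref{thm:J}(i) at $x=n\eta/(1+2\eps)$ and let $\eps\to0$. This shows that the
exponent is at most $j_Q(\eta)$ for any tests of size at most $e^{-n\eta+o(n)}$,
including the PEL. \qed

\subsection{Proof of Theorem \ref{thm:GEE}}

Write $\mathcal L_\theta$ and $\mathcal F_\theta$ for the sets associated with
$g(\cdot,\theta)$. Every $\lambda\in\mathcal L_\theta$ has
$\|\lambda\|\le1/r_0$, so we can take $F=1+r_1/r_0$ for all $\theta$.

Let $\theta$ and $\tilde\theta$ be within distance $\delta$, and put
$b=\delta/r_0$. For $\lambda\in\mathcal L_{\tilde\theta}$,
\[
0\le1+\lambda'g(\cdot,\tilde\theta)
\le(1+b)\Big\{1+\frac{\lambda'g(\cdot,\theta)}{1+b}\Big\},
\]
so the function in braces belongs to $\mathcal F_\theta$. Weights that are
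feasible for $\theta$ therefore become feasible for $\tilde\theta$ once those of
a smallest index are divided by $1+b$. Hence
$\Lambda(\tilde\theta)\le\Lambda(\theta)+\un\delta/r_0$. In particular,
$\Lambda^*$ is a countable infimum and is measurable. The size claim follows from
Theorem \ref{thm:size}, since $\Lambda^*\le\Lambda(\theta)$ at the true $\theta$.

Now let $\eps'=\eps/8$ and $\delta=r_0\eps'\log(1/\alpha)/\un$. If
$\Lambda^*<x_\alpha$, then $\Lambda(\tilde\theta)<(1+\eps')x_\alpha$ for one of
the $\mathcal N(\delta)$ points $\tilde\theta$ of a $\delta$-net. A test of the
composite hypothesis is also a test, of no larger size, of the hypothesis at
$\tilde\theta$. For small $\alpha$, we have
$(1+\eps')^3x_\alpha\le(1+\eps)\log(1/\alpha)$. So the proof of Theorem
\ref{thm:opt} applies to each point of the net, with $(1+\eps')x_\alpha$ in place
of $x_\alpha$. A union bound, with $c\le r_0\eps'$, completes the proof. \qed

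\end{document}
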